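\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp Thresholds for the Risk Level in Bootstrap Intervals for Conditional Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-design residual bootstrap for the conditional Value-at-Risk is known to be consistent when the risk level $\alpha$ is fixed and the innovation density is positive and continuous at the quantile. We study how far these conditions can be relaxed in regular, scale-stable volatility models with iid innovations having four moments. If the Fisher information for scale is finite, the reversed-tails interval is valid whenever $n\alpha\to\infty$. No extreme value condition is needed and the density may vanish. In the same class, the symmetric and the equal-tailed percentile intervals of nominal coverage $1-\gamma$ have worst-case limiting coverage $1-2\gamma$ and $0$. For densities with Hellinger exponent $p\in(1,2)$, in models whose log-volatility gradient has no atoms, the condition becomes $n^{p-1}\alpha\to\infty$. This threshold is sharp: for levels $\alpha\ge1/n$ of smaller order we construct smooth positive densities under which the coverage tends to zero along a subsequence. Finally, let $n\alpha\to c>0$ in a GARCH(1,1) model. Every upper confidence bound obeying a weak growth restriction then has worst-case asymptotic error at least $e^{-c}$ over positive densities with finite Fisher information. The $90\%$ reversed-tails interval attains this bound for $c<3$.
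\end{abstract}

\section{Introduction}

Value-at-Risk (VaR) is commonly reported at levels for which the sample contains few relevant observations. One year of daily returns is expected to include only $2.5$ exceedances of the $1\%$-VaR. A confidence interval for the VaR should therefore come with an indication of how small the level $\alpha$ may be relative to the sample size $n$.

In GARCH-type models the conditional VaR is usually estimated in two steps: the volatility is fitted by Gaussian quasi-maximum likelihood (QML) and then multiplied by an empirical quantile of the residuals (Gao and Song, 2008; Francq and Zako\"ian, 2015). Beutner, Heinemann and Smeekes (2024), henceforth BHS, prove that a fixed-design residual bootstrap is consistent for this estimator. They keep $\alpha$ fixed and require a positive continuous density at the quantile. Their simulations favor the reversed-tails (RT) interval over the symmetric (SY) and the equal-tailed percentile (EP) interval, although the three are first-order equivalent under their assumptions.

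Levels that tend to zero have been treated by extreme value methods. Following McNeil and Frey (2000), intervals and bands of this kind are derived by Chan et al.\ (2007), Hoga (2019) and Li et al.\ (2023). These methods can extrapolate beyond the sample, at the price of assuming a Pareto-type tail that satisfies a second-order condition. In a random sample no such assumption is needed for quantiles within the range of the data. There the RT interval is spanned by two order statistics (Efron, 1982), so its coverage is the same for all continuous distributions. This remains true at irregular quantiles, where the bootstrap is inconsistent (Huang et al., 1996; Knight, 1998a). At regular quantiles, Falk and Kaufmann (1991) compare the RT and EP intervals at second order. None of the random-sample arguments applies directly to residuals, whose ranks are disturbed by the first step.

This paper determines how much of the distribution-free property survives the estimation of the volatility. We retain the conditions that BHS impose for the first step, and measure the smoothness of the innovation density by a Hellinger exponent $p\in[1,2]$. The value $p=2$ corresponds to finite Fisher information for scale. There are three main findings.

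First, for $p=2$ the RT interval is valid whenever $n\alpha\to\infty$. If the lower tail is unbounded and the nominal coverage $1-\gamma$ is rational, its error rates approach the distribution-free ones uniformly in $\alpha$, down to $\alpha=0$. The SY and EP intervals do not share this robustness: their limiting coverage can be $1-2\gamma$ and $0$, respectively.

Second, suppose the gradient of the log-volatility has no atoms, as in GARCH(1,1). For $1<p<2$ and $1/n\le\alpha\to0$, the RT interval is valid for all densities of exponent $p$ if and only if $n^{p-1}\alpha\to\infty$. For levels of smaller order its coverage can tend to zero along a subsequence. Under the density assumption of BHS alone, this can happen however slowly $\alpha$ tends to zero.

Third, when $n\alpha\to c$, we bound from below the worst-case error of any upper confidence bound of moderate growth in the GARCH(1,1) model. The $90\%$ RT interval attains the bound for $c<3$, which includes the case $n\alpha=2.5$ mentioned above.

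The results on the RT interval rest on a limit theorem that allows the innovation distribution to be locally nonlinear. Describing a distribution by such a local profile is an idea used by Knight (1998b) for $L_1$ regression. The bound for arbitrary procedures adapts the contamination argument of Bahadur and Savage (1956) to a single, fixed GARCH process.

Section 2 introduces the model and the smoothness classes, and Section 3 the estimator and the assumptions. Section 4 contains the results. Section 5 evaluates some limiting error rates and Section 6 concludes. The main results are proved in Appendix A, using lemmas collected in Appendix B.

\section{Model}

The returns follow
\begin{equation}\label{model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t=\sigma_t(\theta_0),\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta),
\end{equation}
where $\sigma$ is a known function, $\theta_0\in\Theta\subset\R^r$, and the $\eta_t$ are iid with cdf $F$.

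\begin{example}\label{ex}
In the GARCH(1,1) model, $\sigma_t^2(\theta)=\omega+\phi\epsilon_{t-1}^2+\beta\sigma_{t-1}^2(\theta)$ with $\theta=(\omega,\phi,\beta)'$. We take for $\Theta$ a compact subset of $\{\omega,\phi,\beta>0,\ \phi+\beta<1\}$ with $\theta_0$ in its interior.
\end{example}

Let $\mathcal F_n$ be generated by $\{\epsilon_t,t\le n\}$ and put $\xi_\alpha=F^{-1}(\alpha)=\inf\{x:F(x)\ge\alpha\}$. All quantiles below are defined in this way. The conditional VaR of $\epsilon_{n+1}$ given $\mathcal F_n$ is
\[
V_n=-\xi_\alpha\,\sigma_{n+1}.
\]
Throughout, $F$ and $\theta_0$ are fixed, whereas $\alpha=\alpha_n$ may depend on $n$. We always assume $0<\alpha\le\bar\alpha$ for a constant $\bar\alpha<F(0)$, so that $\xi_\alpha<0$.

Errors in the volatility act multiplicatively, so we view the lower tail on a logarithmic scale:
\[
G(y)=F(-e^{-y}),\qquad y_\alpha=-\log(-\xi_\alpha).
\]

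\begin{definition}[Hellinger exponent]
For $1\le p\le2$, the cdf $F$ belongs to $\HH_p$ if $G$ has a density $g$ and, for some $0<K<\infty$,
\begin{equation}\label{hell}
\int_\R\Big(\sqrt{g(y+h)}-\sqrt{g(y)}\Big)^2dy\le K|h|^p\qquad\text{for all }h\in\R.
\end{equation}
\end{definition}

Conditions of this type are classical (Ibragimov and Has'minskii, 1981). Membership of $\HH_2$ is equivalent to $\sqrt g$ having a square-integrable weak derivative, that is, to finite Fisher information for scale on the negative half-line. The normal and Student-$t$ laws belong to $\HH_2$. So do laws with gaps in their support and laws outside every extreme value domain of attraction. The uniform law belongs to $\HH_1$.

\section{Estimation}

Let $\tilde\sigma_t(\theta)$ be obtained from $\sigma_t(\theta)$ by substituting fixed starting values for $\epsilon_0,\epsilon_{-1},\dots$. The QML estimator is
\begin{equation}\label{qml}
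\hat\theta_n=\arg\min_{\theta\in\Theta}\sum_{t=1}^n\bigg(\frac{\epsilon_t^2}{2\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t(\theta)\bigg).
\end{equation}
With $k=\lceil n\alpha\rceil$, let $\hat\xi_{n,\alpha}$ be the $k$th smallest of the residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$. The VaR estimator is $\hat V_n=-\hat\xi_{n,\alpha}\tilde\sigma_{n+1}(\hat\theta_n)$. We write $D_t(\theta)=\partial\log\sigma_t(\theta)/\partial\theta$, $D_t=D_t(\theta_0)$, $\Omega=\EE[D_t]$ and $J=\EE[D_tD_t']$.

\begin{assumption}[Innovations]\label{a1}
$F$ is continuous, $\EE[\eta_t^2]=1$ and $\kappa=\EE[\eta_t^4]<\infty$. The process $\{\epsilon_t\}$ is strictly stationary and ergodic, and $\eta_t$ is independent of $\mathcal F_{t-1}$.
\end{assumption}

\begin{assumption}[Volatility]\label{a2}
\begin{enumerate}[(i)]
\item $\Theta$ is compact and $\theta_0$ is an interior point.
\item The function $\sigma$ exceeds a constant $\underline\omega>0$ and is twice continuously differentiable in $\theta$. Moreover, $\EE[\sigma_t^s]<\infty$ for some $s>0$.
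\item $J$ is nonsingular, and $\sigma_t(\theta)=\sigma_t$ almost surely (a.s.) only if $\theta=\theta_0$.
\item The difference $\tilde\sigma_t(\theta)-\sigma_t(\theta)$ and its first two derivatives are bounded on $\Theta$ by $C_1\rho^t$. Here $0<\rho<1$, and $C_1$ is $\mathcal F_0$-measurable with $\EE[C_1^s]<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Moments]\label{a3}
On some neighborhood of $\theta_0$, the suprema of $\sigma_t(\theta)/\sigma_t$, $\sigma_t/\sigma_t(\theta)$ and $\|D_t(\theta)\|$ have twelve finite moments, and the supremum of $\|\sigma_t^{-1}(\theta)\,\partial^2\sigma_t(\theta)/\partial\theta\partial\theta'\|$ has six.
\end{assumption}

\begin{assumption}[Scaling]\label{a4}
For each $\theta$ there is a differentiable curve $\lambda\mapsto\theta_\lambda$, $\lambda>0$, with $\theta_1=\theta$ and $\sigma(\cdot\,;\theta_\lambda)=\lambda\sigma(\cdot\,;\theta)$.
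\end{assumption}

\begin{assumption}[No atoms]\label{a5}
$\PP[D_t=d]=0$ for every $d\in\R^r$.
\end{assumption}

Assumptions \ref{a1}--\ref{a4} are the conditions under which BHS (Proposition 1) validate the bootstrap for $\hat\theta_n$. Their monotonicity and density conditions are not imposed. Assumption \ref{a5} is used only where stated. Example \ref{ex} satisfies Assumptions \ref{a1}--\ref{a4} for every continuous $F$ with $\EE[\eta_t^2]=1$ and $\kappa<\infty$; see Francq and Zako\"ian (2004) and BHS (Section 3). It also satisfies Assumption \ref{a5}, because the first coordinate of $D_t$ is proportional to $\sigma_t^{-2}$, which has no atoms.

\section{Bootstrap}

\subsection{Fixed-design Residual Bootstrap}

We study the following procedure of BHS.

\begin{algorithm}[Fixed-design residual bootstrap]\leavevmode
\begin{enumerate}
\item Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$. Set $\eta_t^*=\hat\eta_{I_t}$ and $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\eta_t^*$.
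\item Compute $\hat\theta_n^*$ from \eqref{qml}, with $\epsilon_t^{*2}$ in the numerator and $\tilde\sigma_t(\cdot)$ unchanged.
\item Let $\hat\xi^*_{n,\alpha}$ be the $k$th smallest of the values $\hat\eta_t^*=\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$, and set $\hat V_n^*=-\hat\xi^*_{n,\alpha}\tilde\sigma_{n+1}(\hat\theta_n^*)$.
\end{enumerate}
\end{algorithm}

Write $\PP^*$ and $\EE^*$ for probability and expectation given $\mathcal F_n$, and fix $\gamma\in(0,1/2)$. Let $\underline V_n$ and $\overline V_n$ be the $\gamma/2$ and $1-\gamma/2$ quantiles of $\hat V_n^*$ under $\PP^*$, and let $\varrho_n$ be the $1-\gamma$ quantile of $|\hat V_n^*-\hat V_n|$. The three intervals are
\[
\text{RT}=[\underline V_n,\overline V_n],\qquad
\text{EP}=[2\hat V_n-\overline V_n,\,2\hat V_n-\underline V_n],\qquad
\text{SY}=[\hat V_n-\varrho_n,\,\hat V_n+\varrho_n].
\]
Coverage means the unconditional probability that an interval contains $V_n$. This is the average coverage reported in the simulations of BHS. The two error rates of the RT interval are
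\[
\gamma_n^-(\alpha)=\PP[V_n<\underline V_n],\qquad \gamma_n^+(\alpha)=\PP[V_n>\overline V_n].
\]
We call the interval \emph{valid} if both tend to $\gamma/2$. Put $\pi_n^-=\PP^*[\hat V_n^*>V_n]$ and $\pi_n^+=\PP^*[\hat V_n^*\ge V_n]$. Since the bootstrap distribution has finite support,
\begin{equation}\label{errors}
\gamma_n^-=\PP[\pi_n^->1-\gamma/2],\qquad \gamma_n^+=\PP[\pi_n^+\le\gamma/2].
\end{equation}

The first step perturbs the logarithm of a residual by an amount of order $n^{-1/2}$. What matters is thus the expected number of innovations within that distance of the quantile, which is described by
\[
\Psi_n(x)=n\big(G(y_\alpha+x/\sqrt n)-\alpha\big),\qquad x\in\R.
\]

\begin{definition}[Local profile]\label{profile}
Let $\tau\ge0$, let $\psi:\R\to\R$ be continuous and let $s_n\to\infty$. The pair $(F,\alpha_n)$ has \emph{profile $(\tau,\psi)$ at scale $s_n$} if
\begin{enumerate}[(i)]
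\item $\sqrt{n\alpha(1-\alpha)}/s_n\to\tau$ and $\Psi_n(x)/s_n\to\psi(x)$ for every $x$;
\item $|\Psi_n(x)|\le Cs_n(1+|x|)^3$ for a constant $C$ and all $n$ and $x$;
\item $s_n/\log^2n\to\infty$ or $F\in\HH_2$.
\end{enumerate}
\end{definition}

To describe the limit, take mutually independent variables $Z,Z^*\sim N(0,1)$, $U,U^*\sim N(0,\frac{\kappa-1}4J^{-1})$ and copies $\Delta,\Delta_1,\Delta_2$ of $D_t$. Define
\begin{gather*}
\Lambda(d,u,v)=\EE\big[\psi\big((d-\Delta_1)'u+(d-\Delta_2)'v\big)\big],\\
T=\tau(Z+Z^*)+\Lambda(\Delta,U,U^*),\qquad \pi=\PP[T>0\mid Z,U,\Delta].
\end{gather*}

\begin{proposition}\label{master}
Suppose Assumptions \ref{a1}--\ref{a4} hold, $(F,\alpha_n)$ has profile $(\tau,\psi)$ and $\PP[T=0]=0$. Then $\pi_n^-$ and $\pi_n^+$ both converge in distribution to $\pi$. The same statement holds along subsequences.
\end{proposition}

The two copies $\Delta_1$ and $\Delta_2$ reflect the fixed design. A resampled residual carries the volatility error of the date it was drawn from, and receives a second error at the date it is assigned to. If $\psi$ is linear, these errors enter $T$ in the same additive way and $\pi$ is uniform. Curvature of $\psi$ turns them into a bias.

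\subsection{Bootstrap Confidence Intervals for VaR}

\begin{theorem}[Validity]\label{valid}
Under Assumptions \ref{a1}--\ref{a4}, the RT interval is valid in each of the following cases:
\begin{enumerate}[(a)]
\item $\alpha$ is fixed and $F$ has a finite, possibly zero, derivative at $\xi_\alpha$;
\item $F\in\HH_2$ and $n\alpha_n\to\infty$;
\item $F\in\HH_p$ with $1<p<2$, $n^{p-1}\alpha_n\to\infty$, and Assumption \ref{a5} holds.
\end{enumerate}
\end{theorem}

For $p=2$ the restriction on the level can be removed if the nominal error rates are replaced by distribution-free ones. Let $N\sim\mathrm{Bin}(n,\alpha)$ and $H_{n,k}(j)=\PP[\mathrm{Bin}(n,j/n)\ge k]$. If the volatility were known, the error rates for every continuous $F$ would be exactly
\[
\bar\gamma_n^-(\alpha)=\PP[H_{n,k}(N)>1-\gamma/2],\qquad \bar\gamma_n^+(\alpha)=\PP[H_{n,k}(N)\le\gamma/2].
\]

\begin{theorem}[All levels]\label{all}
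Suppose Assumptions \ref{a1}--\ref{a4} hold, $F\in\HH_2$, $F(x)>0$ for all $x$, and $\gamma$ is rational. Then
\[
\sup_{0<\alpha\le\bar\alpha}\big|\gamma_n^\pm(\alpha)-\bar\gamma_n^\pm(\alpha)\big|\to0.
\]
\end{theorem}

Rationality of $\gamma$ only excludes ties with Poisson probabilities. The next result separates the three intervals at first order. The ranking is the one found in the simulations of BHS.

\begin{theorem}[Worst-case coverage]\label{three}\leavevmode
\begin{enumerate}[(i)]
\item Under the conditions of Theorem \ref{valid}, the coverage of the SY interval has lower limit at least $1-2\gamma$.
\item For every fixed $\alpha\in(0,1/2)$ there is an $F\in\HH_2$, with a smooth density, unit second moment and all moments finite, that has the following property. In every model satisfying Assumptions \ref{a1}--\ref{a4} with this $F$, the coverages of the RT, SY and EP intervals tend to $1-\gamma$, $1-2\gamma$ and $0$, respectively.
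\end{enumerate}
\end{theorem}

\subsection{Lower Bounds}

We first show that the threshold in Theorem \ref{valid}(c) cannot be lowered.

\begin{theorem}[Sharpness]\label{sharp}
Let $1\le p<2$ and $1/n\le\alpha_n\to0$, and suppose that $\tau^2=\liminf_n n^{p-1}\alpha_n$ is finite. There is an $F\in\HH_p$, with unit second moment, all moments finite and a bounded, strictly positive, infinitely differentiable density, that has the following property. In every model satisfying Assumptions \ref{a1}--\ref{a5} with this $F$,
\[
\limsup_{n\to\infty}\gamma_n^-(\alpha_n)>\gamma/2.
\]
If $\tau=0$, this upper limit equals one, so the coverage of the RT interval tends to zero along a subsequence.
\end{theorem}

\begin{remark}
For $p=1$ we always have $\tau=0$, and the distribution in Theorem \ref{sharp} satisfies the innovation assumptions of BHS at every fixed level below $F(0)$. Hence those assumptions do not guarantee validity along any sequence $1/n\le\alpha_n\to0$. When $n\alpha_n\to\infty$ the failure is due entirely to the first step, because $\bar\gamma_n^\pm\to\gamma/2$.
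\end{remark}

The same mechanism operates for elementary distributions, and then along the full sequence.

\begin{proposition}\label{elementary}
Suppose Assumptions \ref{a1}--\ref{a5} hold.
\begin{enumerate}[(i)]
\item If $\alpha$ is fixed and $F$ has finite but unequal one-sided derivatives at $\xi_\alpha$, then one of $\gamma_n^-$ and $\gamma_n^+$ has lower limit greater than $\gamma/2$.
\item Let $F$ be uniform on $[-\sqrt3,\sqrt3]$. The RT interval is valid if $\sqrt n\,\alpha_n\to\infty$, and its coverage tends to zero if $\sqrt n\,\alpha_n\to0$.
\end{enumerate}
\end{proposition}

The last result concerns bounded $n\alpha$ and applies to arbitrary procedures. Some restriction on them is necessary: if $n\alpha\to c>0$, then $\kappa<\infty$ implies $V_n=o_p(n^{1/4})$, so $n^{1/4}$ is a trivial upper confidence bound. We only ask that the bound be of smaller polynomial order when the innovations have light tails.

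\begin{theorem}[Arbitrary upper bounds]\label{any}
Consider Example \ref{ex}, and let $n\alpha_n\to c\in(0,\infty)$ and $0<\nu<1/4$. Let $B_n$ be a statistic of $\epsilon_1,\dots,\epsilon_n$. Suppose $B_n=O_p(n^\nu)$ for every interior $\theta_0$ and every $F\in\HH_2$ that satisfies Assumption \ref{a1} and has all moments finite. Then there are an interior $\theta_0$ and an $F\in\HH_2$, satisfying Assumption \ref{a1} and having a smooth, strictly positive density, such that
\[
\limsup_{n\to\infty}\PP[V_n>B_n]\ge e^{-c}.
\]
The choice $B_n=\overline V_n$ obeys the growth restriction. If $\gamma=0.1$ and $c<3$, it satisfies $\PP[V_n>\overline V_n]\to e^{-c}$ for every such $\theta_0$ and $F$.
\end{theorem}

\section{Numerical Illustration}

If $n\alpha=c$ is held fixed, the binomial probabilities in Theorem \ref{all} become Poisson probabilities. Table \ref{tab} lists the resulting limits for the values of $c$ that correspond to the $1\%$-VaR with $250$, $500$ and $1{,}000$ observations. The entries are evaluated from the formula and are not simulation results.

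\begin{table}[h]
\centering
\caption{Limiting performance of the $90\%$ RT interval (in \%), with $N\sim\mathrm{Poisson}(c)$}\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline\hline
$c$ & Covers if & Coverage & VaR below & VaR above\\ \hline
2.5 & $1\le N\le6$ & 90.4 & 1.4 & 8.2\\
5 & $2\le N\le9$ & 92.8 & 3.2 & 4.0\\
10 & $6\le N\le15$ & 88.4 & 4.9 & 6.7\\
\hline\hline
\end{tabular}
\end{table}

The limits are the same for all models and distributions covered by Theorem \ref{all}. For $c=2.5$ the total coverage is close to nominal, yet the true VaR exceeds the interval with probability $8.2\%$ instead of $5\%$. No procedure covered by Theorem \ref{any} has a smaller worst-case error.

\section{Concluding Remarks}

Estimating the volatility destroys the distribution-free property of the RT interval in general, and finite Fisher information for scale restores it asymptotically. For Hellinger exponents $1<p<2$ and under Assumption \ref{a5}, the boundary lies at levels of order $n^{1-p}$.

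Our limits hold for a fixed data generating process and for the exact bootstrap distribution. We have not established uniformity in $F$ or $\theta_0$. Whether the recursive-design bootstrap has the same thresholds is left open.

\appendix

\section{Proofs of Main Results}

The symbols $o_p$ and $O_p$ refer to the joint law of the data and the indices $I_t$. By Markov's inequality, a term that is $o_p(1)$ also tends to zero in $\PP^*$-probability, in probability. Put $U_n=\sqrt n(\hat\theta_n-\theta_0)$, $U_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n)$ and
\[
a_t=\sqrt n\log\frac{\tilde\sigma_t(\hat\theta_n)}{\sigma_t},\qquad
a_t^*=\sqrt n\log\frac{\tilde\sigma_t(\hat\theta_n^*)}{\tilde\sigma_t(\hat\theta_n)},\qquad
A_t=a_{n+1}-a_{I_t}+a_{n+1}^*-a_t^*.
\]
Let $X_t=\sqrt n\log(\xi_\alpha/\eta_t)$ if $\eta_t<0$, and $X_t=\infty$ otherwise. Then $X_t\le x$ if and only if $\eta_t\le\xi_\alpha e^{-x/\sqrt n}$, so that $n\PP[X_t\le x]=n\alpha+\Psi_n(x)$. Counting over $1\le t\le n$, define
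\begin{align*}
N_n&=\#\{t:X_t\le0\},& N_n^*&=\#\{t:X_{I_t}\le0\},\\
N_n^-&=\#\{t:X_{I_t}<A_t\},& N_n^+&=\#\{t:X_{I_t}\le A_t\}.
\end{align*}
We have $\hat\eta_t^*=\eta_{I_t}e^{-(a_{I_t}+a_t^*)/\sqrt n}$. Moreover, $\hat V_n^*\ge V_n$ if and only if $\hat\xi_{n,\alpha}^*\le\xi_\alpha e^{-(a_{n+1}+a_{n+1}^*)/\sqrt n}$, and likewise with strict inequalities. Therefore
\begin{equation}\label{count}
\pi_n^\pm=\PP^*[N_n^\pm\ge k].
\end{equation}
Given a scale $s_n$, write $Z_n=(N_n-n\alpha)/s_n$ and $Z_n^*=(N_n^*-N_n)/s_n$. With $t_n=\lceil\log^2n\rceil$, call $t\le n$ \emph{early} if $\min(t,I_t)\le t_n$, and \emph{late} otherwise. The expected number of early dates is at most $2t_n$.

Differentiating the identity in Assumption \ref{a4} at $\lambda=1$ gives a vector $w$ with $w'D_t=1$ a.s. Thus $Jw=\Omega$ and $\Omega'w=1$, and the matrix $\Pi=\mathrm{Id}-w\Omega'$ satisfies
\begin{equation}\label{proj}
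\Pi J^{-1}\Omega=0,\qquad \Lambda(d,u,v)=\Lambda(d,\Pi u,\Pi v)\quad\text{whenever }w'd=1.
\end{equation}

In the constructions, $\Phi$ is the standard normal cdf and $G_0(y)=\Phi(-e^{-y})$. The variable $\zeta$ has cdf $Q$ and a density that is positive exactly on $(0,1)$ and has an infinitely differentiable square root. For mixtures we use the triangle inequality in $\ell^2$,
\begin{equation}\label{mix}
\Big(\sqrt{\textstyle\sum_i x_i}-\sqrt{\textstyle\sum_i y_i}\Big)^2\le\sum_i\big(\sqrt{x_i}-\sqrt{y_i}\big)^2,\qquad x_i,y_i\ge0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{master}]
Since $|k-n\alpha|\le1$, Lemma \ref{lcount} and \eqref{proj} give
\[
T_n^\pm:=(N_n^\pm-k)/s_n=Z_n+Z_n^*+\Lambda(D_{n+1},\Pi U_n,\Pi U_n^*)+o_p(1).
\]
The function $\Lambda$ is continuous by dominated convergence. Let $\varphi$ be bounded and Lipschitz. As $(z,u,d)$ ranges over a compact set, the functions $(z^*,v)\mapsto\varphi(z+z^*+\Lambda(d,u,v))$ are uniformly bounded and equicontinuous at each point. Lemma \ref{lclt}(ii) and tightness therefore yield
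\[
\EE^*[\varphi(T_n^\pm)]=\bar\varphi(Z_n,\Pi U_n,D_{n+1})+o_p(1),
\]
where $\bar\varphi(z,u,d)=\EE[\varphi(z+\tau Z^*+\Lambda(d,u,\Pi U^*))]$ is continuous. By Lemma \ref{lclt}(i) and \eqref{proj}, the right-hand side converges in distribution to $\EE[\varphi(T)\mid Z,U,\Delta]$. Now approximate $\one_{[0,\infty)}$ from above and below by Lipschitz functions, and use \eqref{count} and $\PP[T=0]=0$. All arguments apply unchanged along subsequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{valid}]
By \eqref{errors} it suffices to show that $\pi_n^\pm$ are asymptotically uniform on $(0,1)$. In each case we verify the conditions of Proposition \ref{master} and Lemma \ref{llimit}(i).

In case (a), $G$ is bounded and differentiable at $y_\alpha$, so $|\Psi_n(x)|\le C\sqrt n|x|$. At scale $\sqrt n$ the profile is $\tau=\sqrt{\alpha(1-\alpha)}>0$ and $\psi(x)=G'(y_\alpha)x$.

In cases (b) and (c), take $s_n=\sqrt{n\alpha(1-\alpha)}+\Psi_n(1)$, and let $d_n=Kn^{1-p/2}$ and $\mu_n$ be as in Lemma \ref{lhell}. We have $d_n^2/(n\alpha)=K^2/(n^{p-1}\alpha)\to0$, so $d_n=o(s_n)$. This gives Definition \ref{profile}(ii) by Lemma \ref{lhell}(ii). It also gives Definition \ref{profile}(iii) when $p<2$.

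Every subsequence has a further subsequence along which $\Psi_n(1)/s_n\to b\in[0,1]$, and then $\tau=1-b$. Fix an integer $m\ge1$. By Lemma \ref{lhell}(i), the masses that $\mu_n/s_n$ assigns to any two fixed intervals of the form $(j/m,(j+1)/m]$ differ by $o(1)$. The $m$ such intervals within $(0,1]$ have total mass $b+o(1)$. Hence each has mass tending to $b/m$. It follows that $\Psi_n(x)/s_n\to bx$ for rational $x$, and for all $x$ by monotonicity.

In case (c), Lemma \ref{llimit}(i) applies because $\tau+b=1$. In case (b), Lemma \ref{lhell}(i) with $A=(-\infty,0]$ gives $\sqrt{n\alpha+\Psi_n(1)}\le\sqrt{n\alpha}+\sqrt K$. Thus $\Psi_n(1)=O(\sqrt{n\alpha})$ and $\tau>0$, so Assumption \ref{a5} is not needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
It suffices to consider subsequences along which either $n\alpha\to\infty$, or $n\alpha\to c<\infty$ with $k$ constant. Note that $N_n\sim\mathrm{Bin}(n,\alpha)$ and $H_{n,k}(N_n)=\PP^*[N_n^*\ge k]$.

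If $n\alpha\to\infty$, Lemma \ref{lclt} with $s_n=\sqrt{n\alpha(1-\alpha)}$ shows that $H_{n,k}(N_n)=\Phi(Z_n)+o_p(1)$ is asymptotically uniform. So $\bar\gamma_n^\pm\to\gamma/2$, and Theorem \ref{valid}(b) gives the claim.

Let $n\alpha\to c<\infty$. As $F$ is positive, $y_\alpha\to-\infty$. By Lemma \ref{lhell}, $\Psi_n(x)\to0$ for every $x$ and $|\Psi_n(x)|\le C(1+|x|)^3$. Dominated convergence in \eqref{envelope} below gives $\EE[\Xi_n]\to0$ for every $M$. By Lemma \ref{llin}(i), for large $M$ and $n$ the inequalities
\[
|A_t|\le M(1+\|D_{I_t}\|)+M\|D_t\|\qquad\text{for all late }t
\]
hold with probability arbitrarily close to one. The $\PP^*$-expected number of $t$ for which $|X_{I_t}|$ does not exceed the right-hand side is at most
\[
\Xi_n\,\frac1n\sum_{t=1}^n(1+M\|D_t\|)^4=o_p(1).
\]
Together with Lemma \ref{learly}, this gives $\PP[N_n^-=N_n^+=N_n^*]\to1$. Hence $\pi_n^\pm=H_{n,k}(N_n)+o_p(1)$.

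The sequence $N_n$ is tight, and $H_{n,k}(j)\to1-e^{-j}\sum_{i<k}j^i/i!$ for each $j$. This limit is zero for $j=0$ and irrational for $j\ge1$. It therefore differs from $\gamma/2$ and $1-\gamma/2$, and the claim follows from \eqref{errors}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
(i) The SY interval contains $\hat V_n^*$ with $\PP^*$-probability at least $1-\gamma$. If it misses $V_n$, then $\pi_n^+\le\gamma$ or $\pi_n^-\ge1-\gamma$. By the proof of Theorem \ref{valid}, each of these events has limiting probability $\gamma$.

(ii) Modify the density of $G_0$ on a bounded interval around $y_\alpha=G_0^{-1}(\alpha)$ in such a way that
\[
G(y_\alpha+h)=\alpha+\sgn(h)e^{-1/|h|}\qquad\text{for small }h\ne0.
\]
Keep the density smooth and positive away from $y_\alpha$, and preserve its mass on each side. Near $y_\alpha$ its square root is the smooth function $|h|^{-1}e^{-1/(2|h|)}$, so $F\in\HH_2$. Rescaling to unit second moment merely translates $G$. The RT interval is valid by Theorem \ref{valid}.

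Put $\ell_n=2/\log n$, $s_n=\sqrt{n\alpha(1-\alpha)}$ and $N_n^*(x)=\#\{t:X_{I_t}\le\sqrt n\,\ell_nx\}$. For fixed $x\ne0$ and large $n$, the variable $|N_n^*(x)-N_n^*|$ has mean $n^{1-1/(2|x|)}$ and variance at most twice its mean. Consequently $(N_n^*(x)-N_n^*)/s_n$ tends in probability to $-\infty$, $0$ or $+\infty$ according as $x<-1$, $|x|<1$ or $x>1$.

As in \eqref{count}, $\hat V_n^*\ge V_ne^{-\ell_nx}$ if and only if $\#\{t:X_{I_t}\le A_t+\sqrt n\,\ell_nx\}\ge k$. By Lemma \ref{llin}(ii), $A_t=o_p(n^{1/4})$ uniformly over late $t$. For every $\varepsilon>0$, this count therefore lies between $N_n^*(x-\varepsilon)-O_p(t_n)$ and $N_n^*(x+\varepsilon)+O_p(t_n)$ with probability tending to one. Lemma \ref{lclt} now gives
\[
\PP^*\big[\hat V_n^*\ge V_ne^{-\ell_nx}\big]=o_p(1)+
\begin{cases}0,&x<-1,\\ \Phi(Z_n),&|x|<1,\\ 1,&x>1.\end{cases}
\]
Use the coordinate $(v-V_n)/(V_n\ell_n)$, in which the true VaR is at zero. The bootstrap distribution concentrates at $+1$ and $-1$, with masses $\Phi(Z_n)+o_p(1)$ and $\Phi(-Z_n)+o_p(1)$. The same argument, applied to the counts of the original residuals, places $\hat V_n$ at $\sgn(Z_n)+o_p(1)$.

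Up to $o_p(1)$, the EP interval is thus contained in $2\sgn(Z_n)+[-1,1]$, so its coverage tends to zero. The half-length of the SY interval tends to $2$ when $\Phi(-|Z_n|)$ stays above $\gamma$, and to $0$ when it stays below $\gamma$. As $Z_n$ is asymptotically standard normal, the coverage tends to $\PP[\Phi(-|Z|)>\gamma]=1-2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We add narrow bumps to the normal law, each adjacent to one of the target quantiles.

\emph{Step 1: construction.} Choose $n_j\to\infty$ with $n_j^{p-1}\alpha_{n_j}\to\tau^2$ and $\alpha_{n_j}<1/4$. Put $\delta_j=n_j^{-1/2}$, and thin the sequence so that $\delta_1\le1/4$ and
\[
\delta_{j+1}\le\min(\delta_j/2,\ \alpha_{n_j}/4),\qquad G_0^{-1}(2\alpha_{n_{j+1}})+2\le G_0^{-1}(\alpha_{n_j}/2).
\]
Let $m_j=\delta_j^p$. Then $m=\sum_jm_j\le1/2$ and $\sum_{i>j}m_i\le\alpha_{n_j}/2$. Define $y_j$ by
\[
(1-m)G_0(y_j)+\sum_{i>j}m_i=\alpha_{n_j}.
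\]
We have $\alpha_{n_j}/2\le G_0(y_j)\le2\alpha_{n_j}$, and hence $y_{j+1}+2\le y_j$. Let $F$ be the law of a variable that is standard normal with probability $1-m$ and equals $-\exp(-y_j-\delta_j\zeta)$ with probability $m_j$. Then
\[
G(y)=(1-m)G_0(y)+\sum_jm_jQ\big((y-y_j)/\delta_j\big),\qquad G(y_j)=\alpha_{n_j}.
\]

\emph{Step 2: properties of $F$.} The bumps have disjoint supports that escape to $-\infty$, and $m_j/\delta_j\le1$. The density of $F$ is therefore smooth, positive and bounded. Since $G_0(y_j)\ge1/(2n_j)$, we have $e^{-2y_j}\le2\log(2n_j)$. As $m_j\le n_j^{-1/2}$ and $n_j$ grows at least geometrically, all moments are finite. For $|h|\le1$, inequality \eqref{mix} bounds the integral in \eqref{hell} by
\[
Ch^2+C\sum_j\delta_j^p\min(1,h^2/\delta_j^2)\le C'|h|^p.
\]
Here we summed geometric series over $\delta_j\le|h|$ and over $\delta_j>|h|$, using $p<2$. For $|h|>1$ the integral is at most $2$. Thus $F\in\HH_p$. Rescaling to unit second moment changes neither these properties nor $\Psi_n$.

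\emph{Step 3: profile.} Let $n=n_j$ and $s_n=nm_j=n^{1-p/2}$. Then $y_\alpha=y_j$ and $n\alpha/s_n^2\to\tau^2$. For fixed $x$ and large $j$, only the $j$th bump contributes to $\Psi_n(x)$, so
\[
\Psi_n(x)=s_nQ(x)+(1-m)\,n\big(G_0(y_j+x/\sqrt n)-G_0(y_j)\big).
\]
By Lemma \ref{lhell}(iii), applied to the normal law, the last term is $o(1+\sqrt{n\alpha})=o(s_n)$. Definition \ref{profile}(ii) follows from Lemma \ref{lhell}(ii), because $d_n=Ks_n$. The profile along $n_j$ is therefore $(\tau,Q)$.

If $\tau=0$, Proposition \ref{master} and Lemma \ref{llimit}(ii) give $\pi_{n_j}^-\to1$ in probability, so $\gamma_{n_j}^-\to1$. If $\tau>0$, Lemma \ref{llimit}(iii) and the portmanteau theorem give $\liminf_j\gamma_{n_j}^-\ge\PP[\pi>1-\gamma/2]>\gamma/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{elementary}]
In both parts $|\Psi_n(x)|\le C\sqrt n|x|$, and we apply Proposition \ref{master} with $s_n=\sqrt n$. Write $x^+=\max(x,0)$.

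(i) Let $g_-\ne g_+$ be the one-sided derivatives of $G$ at $y_\alpha$. Then $\tau>0$ and $\psi(x)=g_-x+(g_+-g_-)x^+$. The claim follows from Lemma \ref{llimit}(iii).

(ii) Here $G(y)=\frac12(1-e^{-y}/\sqrt3)^+$. If $\sqrt n\alpha\to0$, then $\sqrt n(y_\alpha+\log\sqrt3)\to0$. The profile is $\tau=0$ and $\psi(x)=x^+/2$, and Lemma \ref{llimit}(ii) applies. If $\sqrt n\alpha\to\infty$, consider a subsequence along which $\alpha\to\alpha_\infty\in[0,1/2)$. Then $\psi(x)=(1/2-\alpha_\infty)x$, and Lemma \ref{llimit}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{any}]
Fix an interior point $(\omega,\phi,\beta)$ and $\varepsilon\in(0,1)$ such that $(v\omega,v\phi,\beta)$ is interior for $|v-1|\le\varepsilon$. We run the recursion with coefficients $(\omega,\phi,\beta)$ and innovations whose second moment $v$ lies in this range. The result is the GARCH process with parameter $(v\omega,v\phi,\beta)$ and standardized innovations, and it has the same VaR.

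\emph{Step 1: construction.} Take $\nu<\nu'<1/4$ and $F_0=\Phi$. Given $F_{j-1}$ and an integer $n_j>n_{j-1}$ (with $n_0=1$), put
\[
z_j=n_j^{\nu'},\qquad m_j=(1+1/j)\alpha_{n_j},\qquad F_j=(1-m_j)F_{j-1}+m_jQ_j,
\]
where $Q_j$ is the law of $-z_je^{\zeta}$. We choose $n_j$ so large that
\[
m_jz_j^4\le2^{-j}\varepsilon/10,\qquad m_j\le\frac{2^{-j}}{jn_{j-1}},\qquad \PP_{F_{j-1}}\big[B_{n_j}\ge\sqrt\omega\,z_j\big]\le1/j.
\]
The first condition keeps all second moments within $\varepsilon$ of one and all fourth moments bounded. By \eqref{mix}, there is a constant $K$ such that the density $f$ of any mixture of $\Phi$ and the $Q_j$ satisfies
\begin{equation}\label{whole}
\int_\R\Big(\sqrt{\lambda f(\lambda x)}-\sqrt{f(x)}\Big)^2dx\le K\log^2\lambda,\qquad\lambda>0.
\end{equation}
In particular $F_{j-1}\in\HH_2$. It has all moments, so the third condition can be met.

The $F_j$ converge in total variation to a mixture $F\in\HH_2$ with a smooth positive density and four moments. Since $\sum_{i>j}m_i\le1/((j+1)n_j)$, the weight of $Q_j$ in $F$ is at least $\alpha_{n_j}$. Under $F$ we thus have $V_{n_j}\ge\sqrt\omega z_j$. Moreover,
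\[
F=(1-\bar m_j)F_{j-1}+\bar m_j\bar Q_j,\qquad 1-\bar m_j=\prod_{i\ge j}(1-m_i),\qquad n_j\bar m_j\to c,
\]
where $\bar Q_j$ is a mixture of the $Q_i$ with $i\ge j$.

\emph{Step 2: comparison of the samples.} Under $F$, the innovations $\eta_1,\dots,\eta_{n_j}$ all come from the component $F_{j-1}$ with probability $(1-\bar m_j)^{n_j}\to e^{-c}$, independently of $\mathcal F_0$. Given this event, the sample is a GARCH path with innovation law $F_{j-1}$ whose initial variance $\sigma_1^2$ has the stationary law under $F$. We compare it with the path whose initial variance $\breve\sigma_1^2$ has the stationary law under $F_{j-1}$.

Couple the presample innovations $\eta_t\sim F$ and $\breve\eta_t\sim F_{j-1}$ through the mixture representation. Then
\[
\EE|\eta_t^2-\breve\eta_t^2|\le2\bar m_j+e^2\sum_{i\ge j}m_iz_i^2\to0.
\]
The recursion $\sigma_{t+1}^2=\omega+(\phi\eta_t^2+\beta)\sigma_t^2$ and stationarity give
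\[
\big(1-\phi\EE[\eta_t^2]-\beta\big)\,\EE|\sigma_1^2-\breve\sigma_1^2|\le\phi\,\EE[\breve\sigma_1^2]\,\EE|\eta_t^2-\breve\eta_t^2|.
\]
As $\Theta$ is compact, $\EE[\breve\sigma_1^2]$ is bounded in $j$. Hence $\EE|\sigma_1^2-\breve\sigma_1^2|\to0$.

Now condition on both initial variances. Along any common path of returns, the two conditional variances at time $t$ are at least $\omega$ and differ by $\beta^{t-1}|\sigma_1^2-\breve\sigma_1^2|$. By \eqref{whole}, the squared Hellinger distance between the conditional laws of $\epsilon_t$ is at most $C\beta^{2t}|\sigma_1^2-\breve\sigma_1^2|^2$, uniformly in the path and in $j$. Integrating the Hellinger affinity one coordinate at a time, the squared distance between the joint laws is at most the sum of these bounds. The total variation distance is therefore at most $C'|\sigma_1^2-\breve\sigma_1^2|$, whose mean tends to zero. We conclude that
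\[
\PP_F[V_{n_j}>B_{n_j}]\ge\PP_F\big[B_{n_j}<\sqrt\omega z_j\big]\ge(1-\bar m_j)^{n_j}\big(1-1/j-o(1)\big)\to e^{-c}.
\]

\emph{Step 3: the RT interval.} Lemma \ref{llin}(ii) gives $\hat V_n^*=O_p(\max_{t\le n}|\eta_t|)$, which is $O_p(n^\nu)$ when all moments are finite. The same holds for $\overline V_n$, because $\PP[|\overline V_n|>x]\le2\PP[|\hat V_n^*|>x]/\gamma$. Finally, let $\gamma=0.1$ and $c<3$. For large $n$ we have $k\le3$, and then for every $j\ge1$
\[
H_{n,k}(j)\ge H_{n,3}(1)\to1-\frac5{2e}>0.05.
\]
Hence eventually $\bar\gamma_n^+=\PP[N=0]\to e^{-c}$, and Theorem \ref{all} completes the proof.
\end{proof}

\section{Auxiliary Results and Proofs}

\subsection{Non-bootstrap Lemmas}

\begin{lemma}\label{lhell}
Let $F\in\HH_p$, $d_n=Kn^{1-p/2}$ and $\mu_n(A)=n\PP[X_1\in A]$.
\begin{enumerate}[(i)]
\item For all intervals $A\subset\R$ and all $x$, we have $\big(\sqrt{\mu_n(A+x)}-\sqrt{\mu_n(A)}\big)^2\le d_n|x|^p$.
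\item $|\Psi_n(x)|\le2(\Psi_n(1)+d_n)(1+|x|)^3$.
\item If $p=2$ and $y_n\to-\infty$, then $n|G(y_n+x/\sqrt n)-G(y_n)|=o\big(1+\sqrt{nG(y_n)}\big)$ for each $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{hell} and the triangle inequality in $L^2(y_\alpha+A/\sqrt n)$. It gives $\mu_n((j,j+1])\le2\Psi_n(1)+2d_n|j|^p$. The segment between $0$ and $x$ is covered by at most $1+|x|$ such intervals, all with $|j|\le1+|x|$. This proves (ii).

For (iii), let $\dot g\in L^2(\R)$ be the weak derivative of $\sqrt g$. The triangle inequality in $L^2(-\infty,y]$ and Minkowski's integral inequality give
\[
\big|\sqrt{G(y+h)}-\sqrt{G(y)}\big|\le|h|\bigg(\int_{-\infty}^{y+|h|}\dot g^2\bigg)^{1/2}.
\]
Hence $\sqrt{nG(y_n+x/\sqrt n)}-\sqrt{nG(y_n)}\to0$, which implies the claim.
\end{proof}

\begin{lemma}\label{llimit}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\psi(x)=bx+b_+\psi_+(x)$. Here $\psi_+$ is continuous, of at most linear growth, zero on $(-\infty,0]$ and positive on $(0,\infty)$. In each of the following cases $\PP[T=0]=0$.
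\begin{enumerate}[(i)]
\item Let $b_+=0$. If $\tau>0$, or if $b>0$ and Assumption \ref{a5} holds, then $\pi$ is uniform on $(0,1)$.
\item If Assumption \ref{a5} holds, $b_+>0$ and $\tau=b=0$, then $\pi=1$ a.s.
\item Let Assumption \ref{a5} hold and $\tau>0$. If $b_+>0$, then $\PP[\pi>1-\gamma/2]>\gamma/2$. If $b_+<0$, then $\PP[\pi<\gamma/2]>\gamma/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $S=\tau Z+b(\Delta-\Omega)'U$ and $S^*=\tau Z^*+b(\Delta-\Omega)'U^*$. Then $T=S+S^*+b_+\Lambda_+$, where $\Lambda_+$ is $\Lambda(\Delta,U,U^*)$ computed with $\psi_+$ in place of $\psi$. Given $\Delta$, the variables $S$ and $S^*$ are independent and centered normal with variance
\[
v^2=\tau^2+b^2\,\frac{\kappa-1}4\,(\Delta-\Omega)'J^{-1}(\Delta-\Omega).
\]
Continuity of $F$ implies $\kappa>1$. In cases (i) and (iii) we have $v>0$ a.s., so $\pi_0=\PP[S+S^*>0\mid Z,U,\Delta]=\Phi(S/v)$ is uniform. This proves (i).

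Under Assumption \ref{a5}, $\Delta_1\ne\Delta_2$ a.s., and thus $\PP[(\Delta_1-\Delta_2)'U=0]=0$. For almost every $u$, the variable $\Delta_1'u$ therefore has a continuous cdf $L_u$. It follows that $L_U(\Delta'U)$ and $L_{U^*}(\Delta'U^*)$ are uniform, hence positive a.s. Their product is the probability, given $(\Delta,U,U^*)$, that both $(\Delta-\Delta_1)'U$ and $(\Delta-\Delta_2)'U^*$ are positive. Hence $\Lambda_+>0$ a.s., which proves (ii).

In case (iii), fix $(U,\Delta)$ and integrate first over $Z^*$. This shows that $\pi$ and $\pi_0$ are continuous, strictly increasing functions of $Z$ with range $(0,1)$, and that $\pi-\pi_0$ everywhere has the sign of $b_+$. If $b_+>0$, then $\pi$ crosses $1-\gamma/2$ at a strictly smaller value of $Z$ than $\pi_0$ does. The case $b_+<0$ is symmetric.
\end{proof}

\subsection{Bootstrap Lemmas}

Assumptions \ref{a1}--\ref{a4} are in force throughout this subsection. The first lemma quotes known facts about the first step, which involve neither $\alpha$ nor a density. Part (i) is the standard QML expansion (Francq and Zako\"ian, 2004, 2015). Parts (ii) and (iii) are from BHS (Proposition 1 and its proof, Lemma 2(i)--(ii), and Remark 3). Let $\hat D_t=\partial\log\tilde\sigma_t(\hat\theta_n)/\partial\theta$.

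\begin{lemma}\label{lknown}
The sequences $U_n$ and $U_n^*$ are $O_p(1)$, and
\begin{enumerate}[(i)]
\item $U_n=\frac12J^{-1}n^{-1/2}\sum_{t=1}^nD_t(\eta_t^2-1)+o_p(1)$;
\item $U_n^*=\frac12J^{-1}n^{-1/2}\sum_{t=1}^n\hat D_t(\eta_t^{*2}-1)+o_p(1)$;
\item $n^{-1}\sum_t\hat D_t\to\Omega$ and $n^{-1}\sum_t\hat D_t\hat D_t'\to J$ a.s., and $n^{-1}\sum_t\hat\eta_t^2=1$ with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{llin}
With $C_2=C_1/\underline\omega$,
\begin{enumerate}[(i)]
\item $\max_{t_n<t\le n+1}\big(|a_t-D_t'U_n|+|a_t^*-D_t'U_n^*|\big)=o_p(1)$;
\item $\max_{1\le t\le n+1}\big((|a_t|-\sqrt nC_2\rho^t)^++|a_t^*|+\|\hat D_t\|\big)=o_p(n^{1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\log\tilde\sigma_t(\theta)-\log\sigma_t(\theta)|\le C_2\rho^t$ and $\sqrt n\rho^{t_n}\to0$. Let $\bar D_t$ and $\bar H_t$ be the suprema of the norms of the gradient and the Hessian of $\log\sigma_t(\theta)$ over a small ball around $\theta_0$. Both estimators lie in this ball with probability tending to one.

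The maximum of $n+1$ identically distributed nonnegative variables with finite $q$th moment is $o_p(n^{1/q})$. Assumption \ref{a3} thus gives $\max_t\bar D_t=o_p(n^{1/4})$ and $\max_t\bar H_t=o_p(n^{1/2})$. Part (i) follows from a second-order Taylor expansion. Part (ii) follows from the mean value theorem, because on the ball the gradient of $\log\tilde\sigma_t(\theta)$ is bounded by $\bar D_t+C_2(1+\bar D_t)$.
\end{proof}

Since $n\alpha$ may be smaller than $t_n$, the early dates cannot simply be discarded.

\begin{lemma}\label{learly}
Let $E_n$ be the number of early $t$ with $X_{I_t}\le\max(0,A_t)$. If $F\in\HH_2$ and $\alpha\le n^{-1/2}$, then $E_n=O_p(1)$. If in addition $F(x)>0$ for all $x$, then $E_n=o_p(1)$. Whenever $(F,\alpha_n)$ has a profile at scale $s_n$, we have $E_n=o_p(s_n)$.
\end{lemma}

\begin{proof}
By Lemma \ref{llin}(ii), for large $M$ and $n$ we have $|A_t|\le\sqrt nM\rho^{I_t}+n^{1/4}$ for all $t$, with probability arbitrarily close to one. Put $q_i=G(y_\alpha+M\rho^i+n^{-1/4})$, which is nonincreasing in $i$. The expected number of early $t$ for which $X_{I_t}$ does not exceed this bound is at most
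\[
\sum_{i\le t_n}q_i+\frac{t_n}n\sum_{i\le n}q_i\le2\sum_{i\le t_n}q_i.
\]
Lemma \ref{lhell}(i) with $A=(-\infty,0]$ gives $\sqrt{q_i}\le\sqrt\alpha+\sqrt K(M\rho^i+n^{-1/4})$. Thus $q_i\le C(n^{-1/2}+\rho^{2i})$, and the sum is bounded. If $F$ is positive, then $y_\alpha\to-\infty$ and each $q_i$ tends to zero. By the same bound, the sum then tends to zero.

For the last claim, note that $E_n=O_p(t_n)$ always. This suffices if $s_n/\log^2n\to\infty$. It also suffices along those $n$ with $\alpha>n^{-1/2}$, because $\sqrt{n\alpha}=O(s_n)$. The remaining case is covered by the first claim.
\end{proof}

\begin{lemma}\label{lcount}
If $(F,\alpha_n)$ has profile $(\tau,\psi)$ at scale $s_n$, then
\[
N_n^\pm=N_n^*+s_n\Lambda(D_{n+1},U_n,U_n^*)+o_p(s_n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an envelope.} For $M>0$ and $x\ge0$, define
\[
\bar R_n(x)=\#\{i\le n:|X_i|\le x+M(1+\|D_i\|)\},\qquad \Xi_n=\sup_{x\ge0}\frac{\bar R_n(x)}{(1+x)^4}.
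\]
Splitting the range of $1+x$ dyadically gives $\Xi_n\le\sum_{j\ge0}2^{-4j}\bar R_n(2^{j+1})$. Since $X_i$ is independent of $D_i$, we obtain for any $F$ and $\alpha$ that
\begin{equation}\label{envelope}
\EE[\Xi_n]\le\sum_{j\ge0}2^{-4j}\,\EE\big[\Psi_n(x_j)-\Psi_n(-x_j)\big],\qquad x_j=2^{j+1}+M(1+\|D_1\|).
\end{equation}
By Definition \ref{profile}(ii), $\Xi_n=O_p(s_n)$.

\emph{Step 2: the original sample.} Let $h_1,h_2$ be continuous functions on $\R^r$ with $|h_l(d)|\le M(1+\|d\|)$, and put
\[
R_n(x)=\sum_{t_n<i\le n}\big(\one\{X_i\le x+h_1(D_i)\}-\one\{X_i\le0\}\big).
\]
Given $\mathcal F_{i-1}$, the $i$th summand has mean $\Psi_n(x+h_1(D_i))/n$, and its second moment is the absolute value of this mean. For fixed $x$, the martingale part of $R_n(x)$ therefore has variance $O(s_n)=o(s_n^2)$. By dominated convergence,
\[
\EE\big|\Psi_n(x+h_1(D_1))/s_n-\psi(x+h_1(D_1))\big|\to0.
\]
The ergodic theorem now shows that $R_n(x)/s_n$ converges in probability to $\psi_1(x)=\EE[\psi(x+h_1(\Delta_1))]$. The convergence is uniform on compact sets, because $R_n$ is monotone and $\psi_1$ is continuous. Moreover, $|R_n(x)|\le\Xi_n(1+|x|)^4$ and $|\psi_1(x)|\le C(1+|x|)^3$. Hence
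\begin{equation}\label{weighted}
\sup_{x\in\R}\frac{|R_n(x)/s_n-\psi_1(x)|}{(1+|x|)^5}=o_p(1).
\end{equation}

\emph{Step 3: the bootstrap sample.} Define
\[
W_n(h_1,h_2)=\sum_{t\text{ late}}\big(\one\{X_{I_t}\le h_1(D_{I_t})+h_2(D_t)\}-\one\{X_{I_t}\le0\}\big).
\]
Under $\PP^*$ this is a sum of independent terms. Its mean is $n^{-1}\sum_{t_n<t\le n}R_n(h_2(D_t))$, and its variance is at most $n^{-1}\sum_{t\le n}\bar R_n(|h_2(D_t)|)=O_p(s_n)$. By \eqref{weighted}, $\EE\|D_t\|^5<\infty$ and the ergodic theorem,
\begin{equation}\label{pointwise}
W_n(h_1,h_2)/s_n=\EE\big[\psi\big(h_1(\Delta_1)+h_2(\Delta_2)\big)\big]+o_p(1).
\end{equation}

\emph{Step 4: inserting the estimators.} We use the bracketing argument that is standard for residual empirical processes (Koul, 2002). The vector $\vartheta_n=(D_{n+1}'(U_n+U_n^*),U_n,U_n^*)$ is tight. Cover a large compact set by finitely many balls of radius $\varepsilon$. For a ball with center $(x,u,v)$, let
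\[
h_1^\pm(d)=x-d'u\pm\varepsilon(1+\|d\|),\qquad h_2^\pm(d)=-d'v\pm\varepsilon(1+\|d\|).
\]
Suppose $\vartheta_n$ lies in this ball. By Lemma \ref{llin}(i), outside an event of vanishing probability,
\[
h_1^-(D_{I_t})+h_2^-(D_t)<A_t<h_1^+(D_{I_t})+h_2^+(D_t)\qquad\text{for all late }t.
\]
Both $N_n^--N_n^*$ and $N_n^+-N_n^*$ then lie between $W_n(h_1^-,h_2^-)-E_n$ and $W_n(h_1^+,h_2^+)+E_n$. Apply Lemma \ref{learly} and \eqref{pointwise} to these finitely many brackets. Their limits are jointly continuous in $(x,u,v,\varepsilon)$ by dominated convergence, hence uniformly continuous on compact sets. At $(x,u,v)=\vartheta_n$ and $\varepsilon=0$ they equal $\Lambda(D_{n+1},U_n,U_n^*)$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{lclt}
Suppose $s_n\to\infty$ and $\sqrt{n\alpha(1-\alpha)}/s_n\to\tau<\infty$. Then
\begin{enumerate}[(i)]
\item $(Z_n,\Pi U_n,D_{n+1})$ converges in distribution to $(\tau Z,\Pi U,\Delta)$;
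\item the law of $(Z_n^*,\Pi U_n^*)$ under $\PP^*$ converges weakly, in probability, to the law of $(\tau Z^*,\Pi U^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lknown}(i), $(Z_n,\Pi U_n)=S_n+o_p(1)$ with
\[
S_n=\sum_{t=1}^n\bigg(\frac{\one\{\eta_t\le\xi_\alpha\}-\alpha}{s_n},\ \frac{\Pi J^{-1}D_t(\eta_t^2-1)}{2\sqrt n}\bigg).
\]
The summands are martingale differences. Their first block is bounded by $1/s_n$, and their second block is $n^{-1/2}$ times a stationary square-integrable sequence. So the Lindeberg condition holds. The predictable variances of the two blocks converge to $\tau^2$ and to the variance of $\Pi U$. Their predictable covariance is
\[
\frac12\,\Pi J^{-1}\bigg(\frac1n\sum_{t=1}^nD_t\bigg)\cdot\frac{\sqrt n}{s_n}\operatorname{Cov}\big(\eta_1^2,\one\{\eta_1\le\xi_\alpha\}\big).
\]
The scalar factor is bounded in absolute value by $\sqrt{\kappa n\alpha}/s_n=O(1)$, and the vector tends to zero by \eqref{proj}. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $S_n\to(\tau Z,\Pi U)$ in distribution.

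To include $D_{n+1}$ we use the shift argument of Eagleson (1976). Let $\varphi_1,\varphi_2$ be bounded Lipschitz functions. Shifting the window of summation by a fixed number of periods changes $S_n$ by $o_p(1)$. By stationarity, for each fixed $m$,
\[
\EE[\varphi_1(S_n)\varphi_2(D_{n+1})]=\EE\bigg[\varphi_1(S_n)\,\frac1m\sum_{j=0}^{m-1}\varphi_2(D_{n+1-j})\bigg]+o(1).
\]
The $L^1$ distance between the average and $\EE[\varphi_2(\Delta)]$ does not depend on $n$, and it tends to zero as $m\to\infty$ by ergodicity. This proves (i).

(ii) By Lemma \ref{lknown}, $(Z_n^*,\Pi U_n^*)$ equals, up to $o_p(1)$,
\[
\sum_{t=1}^n\bigg(\frac{\one\{X_{I_t}\le0\}-N_n/n}{s_n},\ \frac{\Pi J^{-1}\hat D_t(\eta_t^{*2}-1)}{2\sqrt n}\bigg).
\]
Under $\PP^*$ the summands are independent, and with probability tending to one they are centered. Lemma \ref{llin}(ii) gives $|\log(\hat\eta_t/\eta_t)|\le C_2\rho^t+o_p(1)$ uniformly in $t$, so $n^{-1}\sum_t|\hat\eta_t^4-\eta_t^4|=o_p(1)$. Hence $\EE^*[\eta_1^{*4}]\to\kappa$, and $\eta_1^{*4}$ is asymptotically uniformly integrable, in probability. Together with $\max_t\|\hat D_t\|=o_p(\sqrt n)$, Lemma \ref{lknown}(iii) and $s_n\to\infty$, this yields the Lindeberg condition in probability.

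The variance of the first block is $N_n(1-N_n/n)/s_n^2$. It tends to $\tau^2$ because $N_n=n\alpha+O_p(s_n)$. The variance of the second block tends to that of $\Pi U^*$. The covariance between the blocks is $\frac12\Pi J^{-1}n^{-1}\sum_t\hat D_t=o_p(1)$ times a scalar bounded by $(\EE^*[\eta_1^{*4}]N_n)^{1/2}/s_n=O_p(1)$. The Lindeberg--Feller theorem gives (ii).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Bahadur, R.R. and L.J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.
\item Beutner, E., A. Heinemann, and S. Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554. Results are numbered as in arXiv:1808.09125.
\item Chan, N.H., S.J. Deng, L. Peng, and Z. Xia (2007). Interval estimation of value-at-risk based on GARCH models with heavy-tailed innovations. \emph{Journal of Econometrics} 137, 556--576.
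\item Eagleson, G.K. (1976). Some simple conditions for limit theorems to be mixing. \emph{Theory of Probability and its Applications} 21, 637--642.
\item Efron, B. (1982). \emph{The Jackknife, the Bootstrap and Other Resampling Plans}. Philadelphia: SIAM.
\item Falk, M. and E. Kaufmann (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. \emph{Annals of Statistics} 19, 485--495.
\item Francq, C. and J.M. Zako\"ian (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.
\item Francq, C. and J.M. Zako\"ian (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.
\item Gao, F. and F. Song (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24, 1404--1424.
\item Hall, P. and C.C. Heyde (1980). \emph{Martingale Limit Theory and its Application}. New York: Academic Press.
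\item Hoga, Y. (2019). Confidence intervals for conditional tail risk measures in ARMA--GARCH models. \emph{Journal of Business \& Economic Statistics} 37, 613--624.
\item Huang, J.S., P.K. Sen, and J. Shao (1996). Bootstrapping a sample quantile when the density has a jump. \emph{Statistica Sinica} 6, 299--309.
\item Ibragimov, I.A. and R.Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. New York: Springer.
\item Knight, K. (1998a). Bootstrapping sample quantiles in non-regular cases. \emph{Statistics \& Probability Letters} 37, 259--267.
\item Knight, K. (1998b). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.
\item Koul, H.L. (2002). \emph{Weighted Empirical Processes in Dynamic Nonlinear Models} (2nd ed.). New York: Springer.
\item Li, S., L. Peng, and X. Song (2023). Simultaneous confidence bands for conditional value-at-risk and expected shortfall. \emph{Econometric Theory} 39, 1009--1043.
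\item McNeil, A.J. and R. Frey (2000). Estimation of tail-related risk measures for heteroscedastic financial time series: an extreme value approach. \emph{Journal of Empirical Finance} 7, 271--300.
\end{list}

\end{document}
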